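# How Much Must Inelastic Flows Know About Elastic Flows? The Feedback Cost of Load Balancing

Claude

*Autonomous unpublished manuscript*

***Abstract*—High-priority inelastic flows leave capacity for elastic flows by choosing how to split their traffic over routes. In the fluid model of Li, Eryilmaz, Ying, and Shroff, we ask how many bits about the elastic flows this choice must use if those flows are to keep a fraction 1/α of their optimal rates. With m directed links and 2 ≤ α ≤ m/4, O(m/α) bits suffice, and some networks need Ω(m/α). The answer changes when both directions of a link share its capacity and the elastic flows are routed dynamically. In such a network with n nodes, one static split achieves α = n−1, and no static split can guarantee a factor below n−2. For each integer k ≥ 1 and fixed α strictly between 2k−1 and 2k+1, the worst-case number of bits is, within a factor O(log⁴ n), the largest number of edges in an n-node graph with no cycle of length at most 2k. Up to logarithms, the cost thus falls from n² to n^{3/2} at α = 3, and to n^{4/3} at α = 5. All lower bounds hold with one inelastic flow and logarithmic utilities.**

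***Index Terms*—Elastic and inelastic traffic, girth, load balancing, lower bounds, multicommodity flow.**

## I. Introduction

When guaranteed traffic has priority over best-effort traffic, the routes of the first class determine the network seen by the second. This has motivated routing rules that steer guaranteed sessions away from best-effort congestion [16], or away from links that unknown future demands may need [13]. Li, Eryilmaz, Ying, and Shroff [14] gave an optimization-based treatment. Their inelastic sources shift load in response to queue lengths, with the goal of maximizing the utility of the elastic flows. They argue that inelastic traffic should not be treated as a fixed loss of capacity, and they show by simulation that an even static split loses utility.

However, this leaves open how much of the feedback is necessary. A better static split, or a short message about the elastic flows, might do nearly as well. Oblivious routing suggests optimism, since it loses only a factor $O(\log n)$ in undirected networks [19] (see [4] and [8] for other comparisons of oblivious and adaptive designs). That guarantee scales all demands together, whereas inelastic rates cannot be scaled. The closest framework we know is finite adaptability in robust optimization [5], where a few precomputed solutions can be little better than one [6]. That work concerns general linear programs, and our directed lower bound is in its spirit. To our knowledge, the tradeoff has not been determined when the elastic flows can reroute.

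The contributions of this work are the following.

- Matching bounds of order $m/\alpha$ bits, for $2\le\alpha\le m/4$, in the directed model of [14]. Some networks need $\Omega(1)$ bits per link to retain any constant fraction of the optimal rates.
- A static split with factor $n-1$ for two-way (undirected) networks with dynamic elastic routing, and a lower bound of $n-2$.
- Our main result: in the same setting, the number of bits needed for any fixed $\alpha>1$ other than an odd integer is an extremal girth function, up to logarithms. The result does not assume the Erdős girth conjecture.
- Bounds for growing $\alpha$ in that setting. Up to logarithms, the cost is $n^{1+\Theta(1/\alpha)}/\alpha$ throughout $2\le\alpha\le n/4$.

Several of our tools are borrowed. The static split uses the Kiefer–Wolfowitz argument from experimental design [12]. Counting subgraphs of a graph of large girth is standard for embeddings and distance oracles [17], [21]. Our upper bounds use greedy spanners [1], random ultrametrics [7], and graph sampling [3], [20]. Cut sparsifiers alone give only $\alpha=O(\log n)$, because of the gap between flows and cuts [15]. Constant factors require approximating weighted sums of distances in every metric, a problem studied for uniform weights in [2]. Embeddings into $\ell_\infty$ [17] combined with norm sparsification [9] offer another route to a bound near $n^{1+1/k}$. Our argument reaches the girth function itself, which is what makes the two bounds meet.

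Section II gives the model. Section III treats directed networks, and Section IV treats two-way networks. Section V concludes, and the longer proofs are in the appendices.

## II. System Model and Objectives

The network has $n$ nodes and a set $\mathcal L$ of $m$ links, with no parallel links. Link $l$ has capacity $c_l$. We work with long-run rates, as in the fluid problems of [14].

*Inelastic Flows:* Each inelastic flow has a fixed rate and a given set of routes. A *split* divides each rate among its routes so that the resulting link loads satisfy $z\le c$. Inelastic traffic has priority, so the elastic flows see the *residual* $w=c-z$. Let $\mathcal W$ be the set of residuals of all splits. It is compact and convex.

*Assumption 1:* Some split has $z_l<c_l$ on every link.

This is Assumption 2 of [14]. It is in force throughout, and all our examples satisfy it.

*Elastic Flows:* A *population* is a finite set of elastic flows, each with a source, a destination, and an increasing, strictly concave utility. We consider two kinds of network.

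- In a *directed network*, each elastic flow either has a fixed route or may use all directed paths. These are the models of Sections III and IV-B of [14].
- In a *two-way network*, the graph is undirected and connected, and traffic in both directions counts against $c_l$. Elastic flows may use all paths.

A vector of elastic rates is *carried by* $w$ if it can be routed with load at most $w_l$ on each link. The *optimum* for a population maximizes total utility over all $w\in\mathcal W$ and all rates carried by $w$. This is the target of the algorithms in [14].

*Feedback:* The network and the inelastic flows are known in advance, but the population is not. If the long-run split is determined by $b$ bits about the population, then the residual comes from a fixed *menu* $\mathcal M\subseteq\mathcal W$ with at most $2^b$ entries. This holds however the bits are computed or exchanged. A static split is a menu with one entry.

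*Definition 1:* Let $\alpha\ge1$. A residual $w'$ *$\alpha$-covers* $w$ if, for every population, $w'$ carries $x/\alpha$ whenever $w$ carries $x$. A menu is *$\alpha$-competitive* if each $w\in\mathcal W$ is $\alpha$-covered by an entry. The *feedback cost* $b(\alpha)$ is the least value of $\log_2|\mathcal M|$ over such menus.

An $\alpha$-competitive menu can give every elastic flow a fraction $1/\alpha$ of its optimal rate, whatever the utilities. Our lower bounds apply to a less demanding requirement.

*Definition 2:* An entry *serves* a population with utilities $\ln x$ if it carries rates whose geometric mean is at least $1/\alpha$ times that of the optimum. A menu is *weakly $\alpha$-competitive* if every such population is served by an entry.

Every $\alpha$-competitive menu is weakly $\alpha$-competitive. Our objective is to find the worst-case feedback cost in both kinds of network. A split that leaves a fraction $1/\alpha$ of every link free is already $\alpha$-competitive, so the question concerns networks with substantial inelastic load.

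## III. Directed Networks

### A. Lower Bound

All our lower bounds use the following count.

*Lemma 1:* Let $\phi_1,\dots,\phi_N\ge0$ have mean $\bar\phi$, and let $1\le s\le N$. The fraction of $s$-element sets $S$ with $\prod_{i\in S}\phi_i\ge\alpha^{-s}$ is at most $(\alpha\bar\phi)^s$.

*Proof:* By Maclaurin's inequality, the product has average at most $\bar\phi^{\,s}$. Apply Markov's inequality. ∎

*Proposition 1:* Let $r\ge2$ be an integer and $1\le\alpha<r^2$. There is a directed network with $2r+2$ nodes, $m=r^2+2r$ links, and one inelastic flow in which every weakly $\alpha$-competitive menu satisfies
$$\log_2|\mathcal M|\ge\max\{1,\lfloor r^2/(2\alpha)\rfloor\}.$$
This holds with fixed or dynamic elastic routes.

*Proof:* Put $s=\max\{1,\lfloor r^2/(2\alpha)\rfloor\}$. Take node sets $A,A'$ of size $r$, with a *middle* link of capacity 1 from each node of $A$ to each node of $A'$. Add links of capacity $r+1$ from a node $v_{\rm in}$ to $A$ and from $A'$ to a node $v_{\rm out}$. The inelastic flow has rate $r^2-s$ and uses the three-hop routes from $v_{\rm in}$ to $v_{\rm out}$. The residuals on the middle links are exactly the vectors in $[0,1]^{r^2}$ with sum $s$. The even split verifies Assumption 1.

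For a set $S$ of $s$ middle links, place one elastic flow across each link of $S$. That link is its only path. The optimum gives every flow rate 1, while an entry $w$ gives rates at most $w_l$. By Lemma 1, an entry serves at most a fraction $(\alpha s/r^2)^s$ of these populations. This fraction is less than 1, and it is at most $2^{-s}$ when $\alpha\le r^2/2$. ∎

### B. A Matching Menu

For a nonempty set $T$ of links, fix a maximizer $w^T$ of $\sum_{l\in T}\ln w_l$ over $\mathcal W$. Its first-order condition is the proportional fairness inequality [11]:
$$\sum_{l\in T}\frac{w_l}{w^T_l}\le|T|\qquad\forall\,w\in\mathcal W. \tag{1}$$

*Proposition 2:* In every network, the single residual $w^{\mathcal L}$ is $m$-competitive. For $\alpha\ge2$, we have $b(\alpha)=O(m/\alpha)$, with an absolute constant.

*Proof:* See Appendix A. ∎

*Remark:* By (1), at most $m/\alpha$ links need more than $\alpha$ times their static residual. Naming these links would cost an extra factor $\log\alpha$. The proof avoids this by naming a sequence of shrinking supersets and rebalancing on each.

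## IV. Two-Way Networks with Dynamic Routing

Let $B(n,\alpha)$ be the supremum of $b(\alpha)$ over two-way networks with $n\ge4$ nodes. We allow a metric $d$ on the nodes to vanish on distinct points. Write $d(l)$ for the distance between the ends of $l$, and $\langle w,d\rangle=\sum_l w_l\,d(l)$.

By linear programming duality [18], $w$ carries rates $x_f$ between node pairs $(u_f,v_f)$ if and only if $\sum_f x_f\,d(u_f,v_f)\le\langle w,d\rangle$ for every metric $d$. Hence $w'$ $\alpha$-covers $w$ whenever
$$\langle w,d\rangle\le\alpha\langle w',d\rangle\qquad\text{for every metric } d. \tag{2}$$

### A. Static Splits

Regard the residuals as electrical conductances. Let $\Lambda(w)$ be the Laplacian with one fixed row and the corresponding column deleted. Its determinant is the weighted number of spanning trees.

**Spanning-Tree Split:** Choose a residual $w^\circ$ that maximizes $\ln\det\Lambda(w)$ over $\mathcal W$.

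The objective is concave, and Assumption 1 makes $\Lambda(w^\circ)$ positive definite. Let $R(u,v)$ be the effective resistance under $w^\circ$. Recall that $R$ is a metric.

*Lemma 2:* For every $w\in\mathcal W$, every metric $d$, and all nodes $u,v$,
$$\langle w,R\rangle\le n-1,\qquad d(u,v)\le R(u,v)\,\langle w^\circ,d\rangle. \tag{3}$$

*Proof:* The derivative of the objective at $w^\circ$ in the direction $w-w^\circ$ is
$$\operatorname{tr}\big(\Lambda(w^\circ)^{-1}\Lambda(w)\big)-(n-1)=\langle w,R\rangle-(n-1).$$
It is nonpositive, which gives the first inequality.

Next send a unit current from $u$ to $v$. All potentials lie in an interval of length $R(u,v)$, so link $l$ carries current at most $w^\circ_lR(u,v)$. The current decomposes into paths from $u$ to $v$ of total weight 1, each of $d$-length at least $d(u,v)$. This gives the second inequality. ∎

*Proposition 3:* In every two-way network, the spanning-tree split is $(n-1)$-competitive. For $1\le\alpha<n-2$, there is an $n$-node two-way network with one inelastic flow in which every weakly $\alpha$-competitive menu satisfies
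$$\log_2|\mathcal M|\ge\max\{1,\lfloor(n-2)/(2\alpha)\rfloor\}.$$

*Proof:* By (3), $\langle w,d\rangle\le\langle w,R\rangle\langle w^\circ,d\rangle\le(n-1)\langle w^\circ,d\rangle$. The first claim follows from (2).

For the second, let $s$ be the stated bound. Join $v_{\rm in}$ and $v_{\rm out}$ to each of $n-2$ nodes $u_i$ by unit links. The inelastic flow sends rate $n-2-s$ over the two-hop routes. Both links at $u_i$ have the same residual $w_i\in[0,1]$, and the only constraint is $\sum_iw_i=s$.

For an $s$-element set $S$, place elastic flows from $v_{\rm in}$ to $u_i$ and from $u_i$ to $v_{\rm out}$ for each $i\in S$. The optimum gives all of them rate 1. Under an entry $w$, the two rates at $u_i$ sum to at most $2w_i$, so their product is at most $w_i^2$. By Lemma 1, the entry serves at most a fraction $(\alpha s/(n-2))^s$ of these populations. Conclude as in Proposition 1. ∎

*Remark:* When $w^\circ$ is strictly positive, its optimality condition says that each inelastic flow uses only routes minimizing $\sum_{l}R(l)$ over their links. Effective resistances then take the place of the queue lengths used in [14].

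### B. Constant Factors

Let $\operatorname{ex}(n,2k)$ be the largest number of edges in a simple $n$-node graph with no cycle of length at most $2k$. It is known [17, Sec. 15.3] that, with absolute constants,
$$\Omega\big(n^{1+1/(2k)}\big)\le\operatorname{ex}(n,2k)\le O\big(n^{1+1/k}\big). \tag{4}$$
The upper order is attained for $k=1,2,3,5$.

In a graph without short cycles, every detour consumes much capacity, so elastic flows need residual on their own links. The difficulty is that the links feeding the inelastic flow into such a graph create shortcuts. We close the shortcuts by using only populations with a common degree sequence. The feeding links can then stay almost saturated under every split.

*Proposition 4:* Let $k\ge1$, $1\le\alpha<2k+1$, and $\gamma=1-\alpha/(2k+1)$. Put
$$m_0=\lceil\operatorname{ex}(n-2,2k)/2\rceil,\qquad s=\lfloor\gamma m_0/(2e\alpha)\rfloor,$$
and suppose $s\ge1$. There is an $n$-node two-way network, with one inelastic flow on three-hop routes, in which every weakly $\alpha$-competitive menu satisfies
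$$\ln|\mathcal M|\ge\frac{\gamma s}{4}-n\ln\!\big(e(1+2s/n)\big). \tag{5}$$

*Proof:* Every graph has a bipartite subgraph with at least half its edges. Hence there is a bipartite graph $G_0$ with $n-2$ nodes, $m_0$ edges, and no cycle shorter than $2k+2$. Call its sides $A$ and $A'$.

The $s$-edge subgraphs of $G_0$ have at most
$$\binom{2s+n}{n}\le Q:=\big(e(1+2s/n)\big)^n$$
degree sequences. Let $(s_u)$ be the most frequent one, and let $\mathcal S$ be the family of edge sets that have it. Then $|\mathcal S|\ge\binom{m_0}{s}/Q$.

Give the edges of $G_0$ capacity 1. Add *outer* links joining $v_{\rm in}$ to each node of $A$ and $v_{\rm out}$ to each node of $A'$. The outer link at $u$ has capacity
$$\deg_{G_0}(u)-s_u+\zeta,\qquad\zeta=\frac{\gamma s}{4\alpha n}.$$
The inelastic flow has rate $m_0-s$ and one three-hop route through each edge of $G_0$.

For $S\in\mathcal S$, sending one unit through each edge outside $S$ is a split. Mixing it with a small multiple of the even division makes every capacity constraint strict, which verifies Assumption 1. Under every split, the residuals on $G_0$ sum to $s$, and those on the outer links sum to at most $n\zeta$.

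The population for $S\in\mathcal S$ has one flow between the ends of each $l\in S$. The split just described carries rate 1 for all of them, so the optimal geometric mean is at least 1.

Now let an entry $w$ carry rates $(x_l)_{l\in S}$. Then $x_l\le w_l+r_l$, where $r_l$ is the rate sent on paths other than $l$ itself. Each such path uses an outer link or at least $2k+1$ edges of $G_0$. Therefore
$$\sum_{l\in S}r_l\le\frac{s}{2k+1}+n\zeta=\theta s,\qquad\theta:=\frac{1-3\gamma/4}{\alpha}.$$
Since $r\le\theta e^{r/\theta-1}$ and $1\le e^{r/\theta}$ for $r\ge0$, we have $w_l+r_l\le(\theta+ew_l)\,e^{r_l/\theta-1}$. Multiplying over $S$ gives
$$\prod_{l\in S}x_l\le\prod_{l\in S}(\theta+ew_l).$$

The numbers $\theta+ew_l$ have mean $\theta+es/m_0\le(1-\gamma/4)/\alpha$ over $G_0$. By Lemma 1, the entry serves at most $e^{-\gamma s/4}\binom{m_0}{s}$ members of $\mathcal S$. Every member must be served, so $|\mathcal M|\ge e^{\gamma s/4}/Q$. ∎

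The next proposition shows that no capacities, routes, or inelastic rates are much worse than this example.

*Proposition 5:* For every integer $k\ge1$ and $0<\epsilon\le1$,
$$B\big(n,(1+\epsilon)(2k-1)\big)=O\!\left(k^2\epsilon^{-4}\operatorname{ex}(n,2k)\,\log^3n\,\log(kn/\epsilon)\right).$$

*Proof:* See Appendix B. ∎

*Corollary 1:* Fix an integer $k\ge1$ and $\alpha\in(2k-1,2k+1)$. As $n\to\infty$,
$$\Omega\big(\operatorname{ex}(n,2k)\big)\le B(n,\alpha)\le O\big(\operatorname{ex}(n,2k)\log^4n\big).$$

*Proof:* For the upper bound, take $\epsilon=\min\{1,\alpha/(2k-1)-1\}$ in Proposition 5. For the lower bound, note that $\operatorname{ex}(n-2,2k)\ge\operatorname{ex}(n,2k)-2n$. By (4), the number $s$ in Proposition 4 is then $\Omega(\operatorname{ex}(n,2k))$, and $s/n\to\infty$. The last term of (5) is thus $o(s)$. ∎

### C. Large Factors

For large $\alpha$, the spanning-tree split handles most of the demand, and only a small correction must be communicated.

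*Proposition 6:* There is an absolute constant $K_1$ such that $B(n,\alpha)=O(n\log^3n/\alpha)$ for all $\alpha\ge K_1\ln n$.

*Corollary 2:* For $2\le\alpha\le n/4$, with absolute constants,
$$\Omega\!\left(\frac{n^{1+1/(3\alpha)}}{\alpha\log n}\right)\le B(n,\alpha)\le O\!\left(\frac{n^{1+6/\alpha}\log^7n}{\alpha}\right).$$

*Proof:* Both statements are proved in Appendix C. ∎

Table I collects the results.

**TABLE I. Worst-case feedback cost in two-way networks, up to logarithmic factors**

| Factor $\alpha$ | Bits |
|---|---|
| fixed in $(1,3)$ | $n^2$ |
| fixed in $(3,5)$ | $n^{3/2}$ |
| fixed in $(5,7)$ | $n^{4/3}$ |
| fixed in $(2k-1,2k+1)$ | $\operatorname{ex}(n,2k)$ |
| from $K_1\ln n$ to $n/4$ | $n/\alpha$ |
| at least $n-1$ | exactly 0 |

*Remark:* The upper bounds use only that $\mathcal W$ is compact, convex, and contains a positive vector. With $\alpha$ doubled, they also hold under dynamic routing in directed networks where every link and every inelastic flow has an identical reverse copy. To see this, apply them to the vectors $\bar w_{uv}=w_{uv}+w_{vu}$. Averaging a split with its reverse leaves $\bar w_{uv}/2$ in each direction, which carries half of anything that $\bar w$ carries.

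## V. Conclusion

We measured the information that inelastic load balancing needs about elastic traffic. In the directed model of [14], any constant-factor guarantee requires a number of bits proportional to the number of links in the worst case. In two-way networks with dynamic routing, this remains true for guarantees above one third of the optimal rates. For weaker guarantees, the cost follows the extremal girth function.

Four questions remain open. 1) Can the logarithmic gaps in Section IV be removed? 2) What is the cost when $\alpha$ is exactly $3,5,\dots$? 3) Where between $n-2$ and $n-1$ is the best static factor? 4) Our upper bounds count bits only. Can the entries in Proposition 5 be found in polynomial time with the same factor?

## Appendix A: Proof of Proposition 2

If $w\le\alpha w'$ coordinatewise, then $w'$ $\alpha$-covers $w$. By (1), $w\le m\,w^{\mathcal L}$, which proves the first claim.

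For a nonempty set $T$, define the *record* of $w$ on $T$ as $(\lfloor w_l/w^T_l\rfloor)_{l\in T}$. By (1), there are at most $\binom{2|T|}{|T|}\le4^{|T|}$ records. Fix a representative $w'\in\mathcal W$ for each record that occurs. Every $w$ with that record satisfies
$$w_l\le w'_l+w^T_l\qquad\forall\,l\in T. \tag{6}$$
With $T=\mathcal L$, the entries $(w'+w^{\mathcal L})/2$ give $b(2)\le2m$. We may therefore assume $\alpha\ge4096$.

Let $\mu_i=(7/8)^i/16$, so that $\sum_{i\ge0}\mu_i=1/2$. Given $w$, we construct sets $\mathcal L=T_0\supseteq T_1\supseteq\cdots$ with $|T_i|\le(3/4)^im$, stopping once $|T_i|\le m/\alpha$.

Suppose we have not stopped at $T_i$. Then $(3/4)^i>1/\alpha$. Since $(7/8)^2>3/4$, this gives $\alpha\mu_i\ge\sqrt\alpha/16\ge4$. Call $l\in T_i$ *heavy* if $w_l>\alpha\mu_iw_l^{T_i}$. By (1), the number of heavy links is at most
$$s_i:=\lfloor|T_i|/(\alpha\mu_i)\rfloor\le|T_i|/4.$$

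If $s_i=0$, set $T_{i+1}=\emptyset$. Otherwise partition $T_i$, by a rule independent of $w$, into $2s_i$ blocks of size at most $\lceil|T_i|/(2s_i)\rceil$. Let $T_{i+1}$ be a union of $s_i$ blocks that contains all heavy links. Then $|T_{i+1}|\le|T_i|/2+s_i\le3|T_i|/4$, as required.

Given $T_0,\dots,T_i$, there are at most $4^{s_i}$ choices of $T_{i+1}$, and $s_i\le16(6/7)^im/\alpha$. Hence at most $4^{112m/\alpha}$ sequences occur. There are at most $4^{m/\alpha}$ records on the final set $T_j$. To each sequence and record, assign
$$\sum_{i<j}\mu_iw^{T_i}+\tfrac14\big(w'+w^{T_j}\big),$$
omitting the last term if $T_j$ is empty. The coefficients sum to at most 1. Put the remaining weight on $w^{\mathcal L}$ to obtain an entry $w''\in\mathcal W$.

A link in $T_i\setminus T_{i+1}$ is not heavy at step $i$, and a link in $T_j$ satisfies (6). In both cases $w_l\le\alpha w''_l$. Thus $b(\alpha)\le226m/\alpha$. ∎

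## Appendix B: Proof of Proposition 5

Put $t=2k-1$, $\delta=\epsilon/10$, and $\Delta=\operatorname{ex}(n,2k)/n\ge1/2$. We assign to each residual a short sketch, such that residuals with the same sketch nearly agree on a surrogate for every metric. Comparing them through a common surrogate loses the factor $t$ only once.

We use three published facts.

- **(F1)** [7] For each metric $d$ on at most $n$ points, there is a finitely supported random ultrametric $\rho\ge d$ with $\mathbb E\rho(u,v)\le K_0\ln n\cdot d(u,v)$ for all $u,v$. Here $K_0\ge1$ is absolute.
- **(F2)** [3] In a weighted graph, the maximal node sets that induce subgraphs of minimum cut at least $\kappa$ are called *$\kappa$-components*. They are disjoint for each $\kappa$ and nested as $\kappa$ varies. The *strength* $\kappa_l$ of a link of weight $w_l>0$ is the largest $\kappa$ for which it lies in a $\kappa$-component. Strengths satisfy $\sum_lw_l/\kappa_l\le n-1$.
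- **(F3)** [10] A weighted graph with at most $n$ nodes and minimum cut at least 1 has at most $n^{O(a)}$ cuts of weight at most $a$, for each integer $a\ge1$.

*Step 1: The surrogate on a node set.* Fix a node set $V$ and a metric $d$. Apply (F1) to $d$ restricted to $V$. For a scale $\tau>0$, let $P_\tau$ be the partition of $V$ into classes of the relation $\rho\le\delta\tau$. Each block has $d$-diameter at most $\delta\tau$.

Call two blocks adjacent if they contain points at $d$-distance at most $\tau$. Scan the adjacent pairs in a fixed order, keeping a pair as an edge only if its blocks are more than $t$ hops apart in the edges kept so far. This is the greedy spanner [1]. The resulting graph $H_\tau$ has no cycle of length at most $2k$, and adjacent blocks are within $t$ hops in it.

Call $u,v$ *far at scale $\tau$* if their blocks are more than $t$ hops apart in $H_\tau$. Define
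$$D_V(u,v)=\mathbb E\int_0^\infty\mathbf 1\{u,v\text{ are far at scale }\tau\}\,d\tau.$$
If $d(u,v)\le\tau$, the pair is not far. If the pair is not far, then $d(u,v)\le t\tau+(t+1)\delta\tau\le t(1+2\delta)\tau$. Hence
$$\frac{d(u,v)}{t(1+2\delta)}\le D_V(u,v)\le d(u,v). \tag{7}$$
Also, by (F1),
$$\mathbb E\int_0^\infty\mathbf 1\{P_\tau\text{ separates }u,v\}\,d\tau\le\frac{K_0\ln n}{\delta}\,d(u,v). \tag{8}$$
All choices in this step are fixed once for each pair $(V,d)$. They do not depend on a residual.

*Step 2: Decomposing a residual.* Fix $w\in\mathcal W$, and compute strengths in the graph of links with $w_l>0$. Put $g_l=w_l/\kappa_l$ on these links and $g_l=0$ elsewhere.

Let $\mathcal V$ be the family of sets with at least two nodes that are $2^j$-components for some integer $j$. Any two members are nested or disjoint. Thus $\mathcal V$ has fewer than $n$ members and can be encoded as a rooted forest in $O(n\log n)$ bits.

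For $V\in\mathcal V$, let $j(V)$ be the largest $j$ for which $V$ is a $2^j$-component. Let $F_V$ be the set of positive links for which $V$ is the smallest member containing both ends. These sets partition the positive links, and
$$\kappa_l<2^{j(V)+1}\ \ (l\in F_V),\qquad\sum_{V\in\mathcal V:\,l\subseteq V}2^{j(V)}g_l\le2w_l. \tag{9}$$
The first inequality holds because a stronger link would lie in a smaller member. The second holds because the powers $2^{j(V)}$ in the sum are distinct and, for a positive link, at most $\kappa_l$.

Every cut of the subgraph induced by $V\in\mathcal V$ has $g$-weight at least 1. Indeed, take a crossing link of greatest strength $\kappa$. Its $\kappa$-component lies in $V$ and is divided by the cut. The crossing links therefore have $w$-weight at least $\kappa$, and each has strength at most $\kappa$.

For a metric $d$ and any link $l$, put $D(l)=D_V(l)$, where $V$ is the smallest member containing $l$. If there is none, put $D(l)=d(l)$. Then $D$ obeys the bounds in (7) and depends only on $\mathcal V$ and $d$.

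*Step 3: Sampling.* We claim that there is a vector $h\ge0$ with $O(k^2\delta^{-4}\operatorname{ex}(n,2k)\log^3n)$ nonzero entries such that
$$|\langle h-w,D\rangle|\le\delta\langle w,D\rangle\qquad\text{for every metric }d. \tag{10}$$

Put
$$\eta=\frac{\delta^2}{6K_0t\ln n},\qquad\lambda=\frac{K_2\,\Delta\ln n}{\eta^2},$$
where $K_2$ is a large absolute constant. For each positive link, take an independent Poisson variable $N_l$ of mean $\lambda g_l$ and set $h_l=\kappa_lN_l/\lambda$. Set $h_l=0$ on the other links.

A *test* is a triple $(V,P,H)$, where $V\in\mathcal V$, $P$ partitions $V$ into at least two blocks, and $H$ is a graph on the blocks with no cycle of length at most $2k$. Let $\partial P$ be the set of links inside $V$ that join different blocks. Let $E\subseteq\partial P$ consist of the links of $F_V$ whose blocks are more than $t$ hops apart in $H$. The test *passes* if
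$$|h(E)-w(E)|\le\eta\,2^{j(V)}g(\partial P), \tag{11}$$
where a vector applied to a set denotes the sum over that set. The *size* of the test is $\beta=\lceil g(\partial P)\rceil$. Step 2 gives $g(\partial P)\ge1$, so $g(\partial P)\ge\beta/2$.

By (9), the variable $\lambda h(E)/2^{j(V)+1}$ is a sum of independent Poisson variables with coefficients in $[0,1]$. Its variance is at most $\lambda g(\partial P)$. Failure of (11) requires a deviation of more than $\eta\lambda g(\partial P)/2$ from its mean. By Bernstein's inequality, this has probability at most
$$2\exp(-\eta^2\lambda\beta/20)=2n^{-K_2\Delta\beta/20}.$$

We next count the tests of size $\beta$ for a given $V$. Each block defines a cut of $V$ of $g$-weight at least 1, and these weights sum to at most $2\beta$. So there are $r\le2\beta$ blocks, and the weights rounded up sum to at most $4\beta$. There are at most $2^{4\beta}$ sequences of rounded weights. By (F3), each sequence arises from at most $n^{O(\beta)}$ partitions.

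Taking disjoint copies of an extremal graph shows that $\operatorname{ex}(n,2k)\ge\lfloor n/r\rfloor\operatorname{ex}(r,2k)$. Thus $H$ has at most $2r\Delta\le4\beta\Delta$ edges, and there are at most $n^{8\beta\Delta}$ choices for it. Including the choice of $V$, there are $n^{O(\beta\Delta)}$ tests of size $\beta$.

For large $K_2$, a union bound over all sizes shows that every test passes with probability at least $3/4$. By (F2) and Markov's inequality, $\sum_lN_l\le2\lambda n$ with probability at least $1/2$. Fix an outcome with both properties. It has the claimed number of nonzero entries.

Given $d$, apply (11) to the triples $(V,P_\tau,H_\tau)$ of Step 1. A partition with one block contributes nothing. Integrate over $\tau$, take expectations over $\rho$, and sum over $V$. By (8) and (9),
$$|\langle h-w,D\rangle|\le\frac{\eta K_0\ln n}{\delta}\sum_{V\in\mathcal V}2^{j(V)}\sum_{l\subseteq V}g_l\,d(l)\le\frac{\delta}{3t}\langle w,d\rangle.$$
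By (7), $\langle w,d\rangle\le3t\langle w,D\rangle$. This proves (10).

*Step 4: The menu.* Apply (7) and (10) to the metric $R$, and use (3). This gives $\langle h,R\rangle\le6tn$. The integers
$$\big\lfloor m\,h_lR(l)/\delta\big\rfloor,\qquad l\in\mathcal L,$$
are therefore at most $6tnm/\delta$, whatever the capacities. The *sketch* of $w$ consists of $\mathcal V$ and these integers. Each nonzero integer, with its position, takes $O(\log(kn/\epsilon))$ bits. So the length of the sketch is within the bound of the proposition.

For each sketch that occurs, fix a representative $w'\in\mathcal W$, with sampled vector $h'$. Place in the menu the residual
$$w''=\frac{(1+\delta)w'+\delta w^\circ}{1+2\delta}\in\mathcal W.$$

Let $w$ have the same sketch as $w'$, and let $d$ be a metric. The two residuals have the same family $\mathcal V$, and hence the same surrogate $D$. Moreover, $\sum_l|h_l-h'_l|R(l)\le\delta$. By (3) and (7), $0\le D(l)\le R(l)\langle w^\circ,d\rangle$. Using (10) for both residuals, we obtain
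$$\begin{aligned}
(1-\delta)\langle w,D\rangle\le\langle h,D\rangle&\le\langle h',D\rangle+\delta\langle w^\circ,d\rangle\\
&\le(1+\delta)\langle w',d\rangle+\delta\langle w^\circ,d\rangle=(1+2\delta)\langle w'',d\rangle.
\end{aligned}$$
A final use of (7) gives
$$\langle w,d\rangle\le t\,\frac{(1+2\delta)^2}{1-\delta}\,\langle w'',d\rangle\le(1+\epsilon)\,t\,\langle w'',d\rangle.$$
By (2), the menu is $(1+\epsilon)(2k-1)$-competitive. ∎

## Appendix C: Proofs of Proposition 6 and Corollary 2

We use two more published facts.

- **(F4)** [22] Consider independent positive semidefinite matrices of order at most $n$, each of norm at most $1/\lambda$, whose expectations sum to $I$. Their sum lies between $I/2$ and $2I$ except with probability at most $2ne^{-\lambda/8}$.
- **(F5)** [15] For each metric $d$ on $n$ points, some nonnegative combination $d'$ of cut metrics satisfies $d'\le d\le K_3\ln n\cdot d'$, with $K_3$ absolute. This is Bourgain's theorem.

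*Proof of Proposition 6:* Put $K_1=8K_3$, $\beta=\alpha/(K_1\ln n)\ge1$, and $\lambda=\lceil8\ln(8n)\rceil$. Given $w\in\mathcal W$, round each $w_l$, independently and without bias, to an adjacent multiple $h_l$ of
$$q_l=\frac{\beta}{\lambda R(l)}.$$
By (3), the number of units $\sum_lh_l/q_l$ has mean at most $\lambda n/\beta$.

Let $\Gamma(w)=\beta\Lambda(w^\circ)+\Lambda(w)$. In the semidefinite order, the Laplacian of one unit on link $l$ is at most $q_lR(l)\Lambda(w^\circ)\preceq\Gamma(w)/\lambda$. The term $\beta\Lambda(w^\circ)$ splits into $\lambda$ equal deterministic pieces with the same bound. After conjugation by $\Gamma(w)^{-1/2}$, (F4) shows that
$$\tfrac12\Gamma(w)\preceq\Gamma(h)\preceq2\Gamma(w)$$
with probability at least $3/4$. By Markov's inequality, some such $h$ has at most $2\lambda n/\beta$ units. Take it as the sketch of $w$. There are at most $(m+1)^{2\lambda n/\beta}$ sketches, which amounts to $O(n\log^3n/\alpha)$ bits.

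For each sketch that occurs, fix a representative $w'$ and use the entry $w''=(w'+w^\circ)/2$. If $w$ has that sketch, then
$$\Lambda(w)\preceq\Gamma(w)\preceq4\Gamma(w')\preceq8\beta\,\Lambda(w'').$$
So the capacity of each cut under $w$ is at most $8\beta$ times its capacity under $w''$. By (F5), inequality (2) holds with factor $8\beta K_3\ln n=\alpha$. ∎

*Proof of Corollary 2:* For $\alpha\ge K_1\ln n$, the upper bound follows from Proposition 6. Otherwise apply Proposition 5 with $\epsilon=1$ and $k=\lfloor(\alpha+2)/4\rfloor\ge\alpha/6$. By (4), the cost is $O(\alpha^2n^{1+6/\alpha}\log^4n)$, and $\alpha^3=O(\log^3n)$.

For the lower bound, take $k=\lceil\alpha\rceil$ in Proposition 4, so that $\gamma\ge1/2$ and $2k\le3\alpha$. Suppose first that $n^{1/(3\alpha)}/\alpha$ exceeds a sufficiently large absolute constant. By (4), $s=\Omega(n^{1+1/(3\alpha)}/\alpha)$, and $s/n$ is large enough that the right side of (5) is at least $s/16$.

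In the remaining case $n^{1/(3\alpha)}=O(\alpha)$. This implies $n^{1/(3\alpha)}=O(\log n)$, because $n^{1/(3\alpha)}\le e^{1/3}$ when $\alpha\ge\ln n$. The bound $\Omega(n/\alpha)$ of Proposition 3 then suffices. ∎
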